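# Spurious Minima of Policy Gradient Methods with Input-Output Features That Recover the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods converge globally for noise-free linear quadratic control when the policy feeds back a long enough window of past inputs and outputs. The usual explanation is that the window determines the state. In this paper, we ask whether that property suffices. We show that, for every minimal plant, appending one scalar linear feature to the window can split the stabilizing set into arbitrarily many components with arbitrarily poor local minima. For some plants, one delayed input already disconnects this set. We then determine how close to optimal a spurious minimum can be. For all state-recovering features of memory $L$, gradient dominance holds up to an excess cost of order $1/\log L$, and this order is tight for every open-loop stable plant. Finally, the method can fail from the zero gain, whereas a discount schedule restores convergence from every gain.

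## 1. Introduction

Reinforcement learning usually handles partial observation by feeding part of the history to the policy. Since long histories are expensive, a short window is often combined with a few summaries of the more distant past, as in the locomotion controllers of Li et al. (2024). Extra features can only improve the best policy in the class. Their effect on the ability of the policy gradient (PG) method to find that policy is less clear.

Linear quadratic control is the standard setting for such questions. Fazel et al. (2018) proved gradient dominance and global convergence for state feedback. For partially observed plants, Zhao, Fu and You (2022) proposed input-output feedback (IOF), which is linear in a window $z_{t,p}$ of the last $p$ inputs and outputs, together with a random warm-up that fills the window. Their analysis rests on the identity $x_t=Sz_{t,p}$. Sadamoto and Hirai (2022) proved global linear convergence for these policies by treating the window as a state. Noisy plants are studied by Sadamoto and Tanaka (2025) and Fallah et al. (2025), and Zheng and Tang (2026) rule out spurious minima for full-order LQG controllers.

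Negative results are known for other policy classes. Static output feedback and decentralized feedback can have disconnected stabilizing sets (Fatkhullin and Polyak, 2021; Feng and Lavaei, 2020), but there the controller lacks information about the state. Closest to our question are two examples in which the class contains the optimal policy and still has a spurious minimum. Bhandari and Russo (2024) give one for a two-state decision process, and Chen and Agazzi (2021) give one for a linear plant with piecewise linear policies.

In this paper, we keep the policy linear, keep the identity $x_t=S\phi_t$, and let $\phi_t$ be any linear function of the last $L$ samples. We prove that *every* plant has arbitrarily many spurious minima once a suitable scalar feature is appended to its window (Theorem 1). For single-input plants, we find the exact delay at which one extra past input can disconnect the stabilizing set (Theorem 2). We then show that the warm-up keeps spurious minima away from the optimal cost. For every open-loop stable plant, their smallest possible excess cost is $\Theta(1/\log L)$ (Theorems 3 and 4).

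Section 2 states the problem, and Section 3 expresses the excess cost through a transfer function. Section 4 constructs spurious minima. Section 5 proves the logarithmic law and adapts the discount homotopy of Chen and Agazzi to our setting. Section 6 gives two examples, and Section 7 concludes.

## 2. Problem formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$.

**Assumption 1.** The realization $(A,B,C)$ is minimal, and the weights satisfy $Q>0$ and $R>0$.

Let $z_{t,p}$ stack $u_{t-j}$ and $y_{t-j}$ for $1\le j\le p$, where $p$ is fixed and at least the observability index. A *feature of memory* $L\ge p$ is a linear function $\phi_t$ of $z_{t,L}$. All features in this paper are *state-recovering*: some matrix $S$ satisfies $x_t=S\phi_t$ on every trajectory.

We use the warm-up of Zhao et al. (2022). The vectors $x_{-L},u_{-L},\dots,u_{-1}$ are independent standard Gaussians, and $u_t=-K\phi_t$ for $t\ge0$. The cost and the PG update are
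$$J(K)=\mathbb E\sum_{t\ge0}(y_t^\top Qy_t+u_t^\top Ru_t),\qquad K^{i+1}=K^i-\eta\nabla J(K^i).\tag{1}$$
A *spurious minimum* is a local minimizer of $J$ with finite but non-optimal cost.

Let $s_t=(x_{t-L},u_{t-L},\dots,u_{t-1})$. By observability, $z_{t,L}$ is an injective linear function of $s_t$, so the features are exactly the linear functions of $s_t$. We write
$$s_{t+1}=\mathcal As_t+\mathcal Bu_t,\qquad \phi_t=\mathcal Cs_t,\qquad s_0\sim\mathcal N(0,I).$$
The stabilizing set is $\mathcal S=\{K:\rho(\mathcal A-\mathcal BK\mathcal C)<1\}$, where $\rho$ is the spectral radius.

**Remark 1.** Zhao et al. analyze $K$ through the matrix $A-BKS^\dagger$. As Fallah et al. (2025) note, this ignores components of $K$ that can change the input. For example, take $A=0$, $B=C=1$, $\phi_t=(u_{t-1},y_{t-1})$ and $K=[0\ \ 2]$. Then $A-BKS^\dagger=0$, but $x_{t+1}=-2x_{t-1}$. We use the actual closed loop throughout. For $\phi_t=z_{t,p}$, global convergence on the actual cost holds by Sadamoto and Hirai (2022, Theorem 1).

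*Notation.* $\mathbb D$ is the open unit disk and $\mathrm i=\sqrt{-1}$. A random sequence $f$ is identified with $\sum_{t\ge0}f_t\lambda^t$ and has norm $\|f\|^2=\mathbb E\sum_{t\ge0}|f_t|^2$. For a transfer function, $\|\cdot\|_\infty$ is the largest spectral norm on $\overline{\mathbb D}$. Let $\Pi$ be the orthogonal projector onto the range of $\mathcal C$, and let $r$ be the smallest eigenvalue of $R$. Let $\mu$ be $r$ times the smallest nonzero eigenvalue of $\mathcal C\mathcal C^\top$.

## 3. Optimal policies and the excess cost

Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,C^\top QC,R)$. Put $H=R+B^\top PB$, $F=H^{-1}B^\top PA$ and $A_F=A-BF$. Define
$$K^*=FS,\quad \mathcal E(K)=J(K)-J(K^*),\quad \Delta=H^{1/2}(K-K^*),\quad e_t=H^{1/2}(u_t+Fx_t).$$
For $t\ge0$, the *residual* $e_t$ equals $-\Delta\phi_t$. The first lemma collects standard facts.

**Lemma 1.** (a) $J(K)$ is finite if and only if $K\in\mathcal S$, and then
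$$\mathcal E(K)=\|e\|^2\ge\|\Delta\mathcal C\|_F^2\ge\mu\|(K-K^*)\Pi\|_F^2.\tag{2}$$
The optimal gains form the affine space $\{K:K\Pi=K^*\Pi\}$.

(b) For $0<\varepsilon\le\infty$, $J$ attains its minimum on each connected component of the open set $\{\mathcal E<\varepsilon\}$.

(c) For $K^0\in\mathcal S$ and all small $\eta$, $J$ is nonincreasing along the polygonal line through the iterates (1), and $J(K^{i+1})\le J(K^i)-\frac\eta2\|\nabla J(K^i)\|_F^2$.

*Proof.* A finite cost makes $z_{t,L}$, and hence $s_t$, square summable. Since $s_0$ has full covariance, this gives $K\in\mathcal S$. The converse is clear. Completing the square gives $J(K)=\mathbb E\,x_0^\top Px_0+\|e\|^2$, and the term $t=0$ gives the inequalities in (2).

Next, $J(K)=J(K\Pi)$, and $J$ is lower semicontinuous as an increasing limit of polynomials. By (2), its sublevel sets within $\{K=K\Pi\}$ are compact subsets of $\mathcal S$. A minimizing sequence in a component may be taken in $\{K=K\Pi\}$. It has a limit point in $\{\mathcal E<\varepsilon\}$, which lies in the same component. This proves (b). Compactness also bounds the gradient and Hessian near a sublevel set, which gives (c). ∎

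Let $\mathcal A_*=\mathcal A-\mathcal BK^*\mathcal C$, and let $\phi^*_t=\mathcal C\mathcal A_*^ts_0$ be the feature sequence under $K^*$. Define
$$T(\lambda)=\lambda\mathcal C(I-\lambda\mathcal A_*)^{-1}\mathcal BH^{-1/2},\qquad G=\Delta T=\sum_{j\ge1}G_j\lambda^j.$$

**Lemma 2.** $K\in\mathcal S$ if and only if $\det(I+G)$ has no zero in $\overline{\mathbb D}$. In that case, for every direction $X$,
$$(I+G)e=-\Delta\phi^*,\qquad \langle\nabla J(K),X\rangle=-2\langle e,(I+G)^{-1}H^{1/2}X\phi\rangle.\tag{3}$$

*Proof.* The first claim follows from
$$\det(I-\lambda(\mathcal A-\mathcal BK\mathcal C))=\det(I-\lambda\mathcal A_*)\det(I+G).$$
The relations $\phi=\phi^*+Te$ and $e=-\Delta\phi$ give the first identity. Differentiating them in the direction $X$ gives $(I+G)\dot e=-H^{1/2}X\phi$, and hence the second. ∎

The warm-up excites the coefficient $G_j$ for $\min\{j,L\}$ time steps. To quantify this, let
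$$M(\lambda)=(I-\lambda F(I-\lambda A_F)^{-1}B)H^{-1/2}$$
be the transfer function from $e$ to $u$, and let $W>0$ be the controllability Gramian of $(A_F,BH^{-1/2})$. Set
$$w=\|M\|_\infty^{-2},\qquad \kappa=\|W^{-1/2}(I-\lambda A_F)^{-1}BH^{-1/2}\|_\infty^2,\qquad \ell_L=1+\log L+\kappa/L.$$
The constants $w$ and $\kappa$ depend on neither the features nor the state coordinates. Moreover, $w\ge r$, because a square-summable trajectory from rest has cost $\sum|e_t|^2$.

**Lemma 3.** For every $K$,
$$w\sum_{j\le L}\|G_j\|_F^2\le\mathcal E(K),\qquad w\|G\|_\infty^2\le\ell_L\|\Delta\phi^*\|^2.\tag{4}$$

*Proof.* Let $V$ map $(e_{L-1},\dots,e_0)$ to the state $s_L$ reached from $s_0=0$. This state is $(0,u_0,\dots,u_{L-1})$ with $u=Me$, so $\|V\|^2\le1/w$. Also,
$$\Delta\mathcal C\mathcal A_*^tV=[G_{t+1}\ \cdots\ G_{t+L}].$$
Taking $t=0$ and using (2) gives the first inequality. Summing over $t\ge0$ gives
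$$w\sum_{j\ge1}\min\{j,L\}\|G_j\|_F^2\le\|\Delta\phi^*\|^2.\tag{5}$$
After a residual impulse at time $0$, the state $s_{L+1+k}$ is a fixed linear function of $x_{1+k}$ for all $k\ge0$. Hence $G_{L+1+k}=YA_F^kBH^{-1/2}$ for some matrix $Y$, and $\sum_{j>L}\|G_j\|_F^2=\|YW^{1/2}\|_F^2$. Since
$$\|G\|_\infty\le\sum_{j\le L}\|G_j\|_F+\sqrt\kappa\,\|YW^{1/2}\|_F,$$
the Cauchy–Schwarz inequality and (5) finish the proof. ∎

## 4. Spurious minima from one extra feature

### 4.1 An arbitrary plant

Fix a unit vector $v\in\mathbb R^m$. For a real polynomial $g=\sum_{j=1}^Lg_j\lambda^j$, consider
$$\phi_t=(z_{t,p},\psi_t),\qquad \psi_t=\sum_{j=1}^Lg_jv^\top e_{t-j}.\tag{6}$$
This is a linear function of $s_t$, and we recover the state from its first block. Write $\Delta=[D\ \ c]$ with $c\in\mathbb R^m$. Let $T_p$ be the transfer function from $e$ to $z_{t,p}$, which does not depend on $g$ or $L$. With $G^0=DT_p$, we have $G=G^0+g\,cv^\top$ and
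$$\det(I+G)=\alpha+g\beta,\qquad \alpha=\det(I+G^0),\quad \beta=v^\top\operatorname{adj}(I+G^0)\,c.\tag{7}$$
Stability thus asks $g$ to avoid the rational function $-\alpha/\beta$, a viewpoint familiar from simultaneous stabilization (Blondel, 1994). We choose a $g$ that avoids very few such functions.

**Theorem 1.** For every plant, every $p$ at least the observability index, and every integer $N\ge2$, there is a feature (6) for which $\mathcal S$ has at least $N$ components on which $\mathcal E>N$. Each of them contains a spurious minimum.

*Proof.* Let $\Omega=\mathbb C\setminus\{-1,-1/2,\dots,-1/N\}$. Let $\Gamma:\mathbb D\to\Omega$ be the holomorphic universal covering with $\Gamma(0)=0$ and $\Gamma'(0)>0$. By uniqueness, its Taylor coefficients are real. We need two classical properties.

First, $\Omega$ has finite hyperbolic area, so the limit set of the deck group is the whole unit circle. Thus, for each $|\zeta|=1$, there are automorphisms $\varphi_k$ of $\mathbb D$ with $\Gamma\circ\varphi_k=\Gamma$ and $\varphi_k\to\zeta$ locally uniformly.

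Second, $\Gamma$ is not in the Hardy space $\mathcal H^2$. Indeed, path lifting excludes radial limits in $\Omega$, and an $\mathcal H^2$ function whose boundary values lie in a finite set is constant.

Taking Taylor polynomials of $\Gamma((1-1/\nu)\lambda)$ of high degree, we obtain real polynomials $g_\nu\to\Gamma$ locally uniformly, with $g_\nu(0)=0$ and $g_\nu(\overline{\mathbb D})\subset\Omega$. We use $g_\nu$ in (6), with memory $L_\nu\to\infty$.

The pairs $(\alpha,\beta)$ in (7) lie in a fixed finite-dimensional space of pairs of rational functions without poles in $\overline{\mathbb D}$. They are nonzero because $\alpha(0)=1$. Let $\Psi(K)$ be the pair normalized to the unit sphere of this space. On the sphere, the sets $Z_j=\{\beta=j\alpha\}$, $0\le j\le N$, are compact and disjoint. Fix disjoint open neighborhoods $U_j$ of them.

*Step 1: for large $\nu$, $\Psi(\mathcal S)\subset\bigcup_jU_j$.* Otherwise, a subsequence of normalized stabilizing pairs converges to some $(\alpha,\beta)\notin\bigcup_jZ_j$. By Lemma 2 and Hurwitz's theorem, $\alpha+\Gamma\beta$ is zero-free or identically zero in $\mathbb D$.

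Choose $|\zeta|=1$ at which none of the functions $\beta-j\alpha$ vanishes. Then $-\alpha(\zeta)/\beta(\zeta)\in\Omega$, and
$$(\alpha+\Gamma\beta)\circ\varphi_k\to\alpha(\zeta)+\beta(\zeta)\Gamma .$$
The limit is nonconstant and has a zero, which contradicts Hurwitz's theorem.

*Step 2: for large $\nu$, $\Psi(\{\mathcal E\le N\})\subset U_0$.* Consider gains with $\mathcal E\le N$ along a sequence $\nu\to\infty$, and put $n_\nu=1+\|G^0_\nu\|_\infty+|c_\nu|$. By the first inequality in (4), every limit point $(G^0,c)$ of $(G^0_\nu,c_\nu)/n_\nu$ satisfies $G^0+\Gamma cv^\top\in\mathcal H^2$. Hence $c=0$.

If $n_\nu\to\infty$ along a subsequence, the same inequality also forces $G^0=0$, contradicting $\|G^0\|_\infty+|c|=1$. So $n_\nu$ is bounded and $c_\nu\to0$. Then $\beta_\nu\to0$ while $\alpha_\nu(0)=1$, which proves the claim.

Finally, let $1\le j\le N$. The gain with $D=0$ and $c=jv$ is stabilizing, since $1+jg_\nu$ has no zero in $\overline{\mathbb D}$, and $\Psi$ maps it into $Z_j$. By Step 1, its whole component is mapped into $U_j$. These $N$ components are therefore distinct, and $\mathcal E>N$ on them by Step 2. Lemma 1(b) completes the proof. ∎

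Once the feature is fixed, $\mathcal S$ does not depend on $Q$ or $R$, and the optimal gains lie in a single component. The same feature therefore produces at least $N$ spurious minima for *every* choice of weights.

### 4.2 One delayed input

The feature above is built from the model. The next result uses only a raw sample.

**Theorem 2.** Let $m=1$ and $\phi_t=(z_{t,p},u_{t-k})$, where $L=k>p$.

(a) If $k\le p+2$, then $\mathcal S$ is connected for every plant.

(b) If $k\ge p+3$, there is a matrix $A$ of order $n=k-p-1$ such that $\mathcal S$ is disconnected for every minimal $(A,B,C)$ with observability index at most $p$.

*Proof.* Write $K\phi_t=Xx_{t-p}+\sum_{j\le p}c_ju_{t-j}+cu_{t-k}$. The linear map $K\mapsto(X,c_1,\dots,c_p,c)$ is onto. With $a(\lambda)=\det(I-\lambda A)$, the polynomial $\chi=\det(I-\lambda(\mathcal A-\mathcal BK\mathcal C))$ equals
$$a\Big(1+\sum_{j\le p}c_j\lambda^j+c\lambda^k\Big)+\lambda^{p+1}X\operatorname{adj}(I-\lambda A)B.$$
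By controllability, the last term ranges over the span of $\lambda^{p+1},\dots,\lambda^{p+n}$. So $K\mapsto\chi$ is an affine map onto
$$\mathcal P=1+\operatorname{span}\{\lambda,\dots,\lambda^{p+n},\lambda^ka\}.$$
Call $\chi$ stable if it has no zero in $\overline{\mathbb D}$. Then $\mathcal S$ is connected exactly when the stable part of $\mathcal P$ is.

(a) Put $N=n+p+2$. Among real polynomials of degree at most $N$ with $\chi(0)=1$, membership in $\mathcal P$ is a homogeneous linear condition on the coefficients of $\lambda^{N-1}$ and $\lambda^N$.

We use Laguerre's polar derivative argument. A stable complex polynomial of degree at most $N$, with zeros $\lambda_j$, satisfies
$$\operatorname{Re}\frac{\lambda\chi'}{\chi}=\sum_j\operatorname{Re}\frac{\lambda}{\lambda-\lambda_j}<\frac N2\quad\text{on }\overline{\mathbb D}.$$
Hence $\chi\mapsto\chi-\lambda\chi'/\xi$ preserves stability when $\operatorname{Re}\xi=N-\frac12$. Applying this map with $\xi$ and then with $\bar\xi$ multiplies the $j$th coefficient by
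$$|1-j/\xi|^2=1-j(2N-1-j)/|\xi|^2 .$$
The factors for $j=N-1$ and $j=N$ agree, so $\mathcal P$ is preserved. Moving $\operatorname{Im}\xi$ from $\infty$ to $0$ gives a stable path in $\mathcal P$ that shrinks each nonconstant coefficient by a fixed factor. Repetition joins any stable $\chi$ to a small ball around the constant $1$.

(b) Put $N=n+k$, and choose $\varrho>1$ with $N(\varrho^2-1)<1/8$. Choose $A$ so that $\lambda^ka$ is proportional to the part of $\chi_0=(1+\lambda/\varrho)^N$ of degree at least $k$. Since $p+n=k-1$, both $1$ and $\chi_0$ are stable members of $\mathcal P$.

Let $\chi\in\mathcal P$ be stable with $c\ne0$, and write its zeros as $-(\varrho+\omega_j)$. As $n\ge2$, its three leading coefficients are proportional to those of $\chi_0$. Thus $\sum\omega_j=\sum\omega_j^2=0$, and
$$\Theta:=\sum|\omega_j|^2=2\sum(\operatorname{Re}\omega_j)^2.$$
Stability gives $-2\operatorname{Re}\omega_j\le\varrho^2-1+|\omega_j|^2$. Since the real parts sum to zero,
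$$\sqrt{\Theta/2}\le\sum|\operatorname{Re}\omega_j|\le N(\varrho^2-1)+\Theta .$$
This excludes $\Theta=1/8$. But $\Theta=0$ at $\chi_0$, and $\Theta\to\infty$ as $c\to0$, because the product of the zeros is proportional to $1/c$. No stable path joins $\chi_0$ to $1$. ∎

## 5. Policy gradient method for state-recovering features

### 5.1 Gradient dominance near the optimal cost

In contrast to Section 4, one sublevel set is free of spurious stationary points for all features of a given memory.

**Theorem 3.** For any plant and any state-recovering feature of memory $L$, if $\mathcal E(K)\le w/(4\ell_L)$, then
$$\langle\nabla J(K),K-K^*\rangle\ge\mathcal E(K),\qquad \|\nabla J(K)\|_F^2\ge\mu\,\mathcal E(K).\tag{8}$$
From such a gain and for small $\eta$, the update (1) satisfies $\mathcal E(K^{i+1})\le(1-\eta\mu/2)\,\mathcal E(K^i)$.

*Proof.* By (3) and (4),
$$\|G\|_\infty\le\sqrt{\ell_L/w}\,(1+\|G\|_\infty)\|e\|\le\tfrac12(1+\|G\|_\infty),$$
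so $\|G\|_\infty\le1$. Put $f=(I+G)^{-1}e$, so that $e-f=Gf$. Then (3) gives
$$\langle\nabla J(K),K-K^*\rangle=2\langle e,f\rangle=\|e\|^2+\|f\|^2-\|Gf\|^2\ge\|e\|^2 .$$
Since $\nabla J=\nabla J\,\Pi$, (2) now gives $\mathcal E\le\|\nabla J\|_F\sqrt{\mathcal E/\mu}$. The rate follows from Lemma 1(c). ∎

The passage from $\|G\|_\infty\le1$ to (8) is a positive-real argument of the kind used for system identification by Hardt et al. (2018). The warm-up is what turns a bound on the cost into a bound on $\|G\|_\infty$ with only a logarithmic loss.

### 5.2 Tightness of the logarithmic level

Let $\delta_L$ be the infimum of $\mathcal E$ over all spurious minima of all state-recovering features of memory $L$.

**Theorem 4.** If $\rho(A)<1$, there is a constant $C_0$, depending on the plant, the weights and $p$, such that for all large $L$,
$$\frac{w}{4(1+\log L+\kappa/L)}\le\delta_L\le\frac{C_0}{\log L}.$$
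A single extra feature of the form (6) achieves the upper bound.

*Proof.* The lower bound is Theorem 3. For the upper bound we use a truncated logarithm, the classical example of a function with small Dirichlet norm and large maximum. All implied constants below are independent of $L$.

Let $\mathcal I$ be the set of odd integers in $(p+n,L/3]$, and let $\sigma=\sum_{j\in\mathcal I}1/j=\frac12\log L+O(1)$. Fix $b\in(\sqrt3,2]$ and define the real polynomials
$$h(\lambda)=\frac{\mathrm i}{\sigma}\sum_{j\in\mathcal I}\frac{(-\mathrm i\lambda)^j}{j},\qquad g=(1-bh)^3-1.\tag{9}$$
Then $\deg g\le L$, and $g_j=0$ for $j\le p+n$. On $\overline{\mathbb D}$ we have $|h|\le1$, $|g|\le26|h|$ and $|g'|\le54|h'|$. Also $h(\mathrm i)=\mathrm i$. Parseval's identity and the area formula $\sum jg_j^2=\pi^{-1}\int_{\mathbb D}|g'|^2$ give
$$7\le\|g\|_\infty\le26,\qquad \sum g_j^2=O(\sigma^{-2}),\qquad \sum jg_j^2=O(\sigma^{-1}).\tag{10}$$
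For $\lambda\in\overline{\mathbb D}$ with $\operatorname{Im}\lambda\ge0$, we also have
$$|h(\lambda)-\mathrm i\theta(\lambda)|\le\frac3\sigma,\qquad \theta(\lambda)=\frac1\sigma\sum_{j\in\mathcal I,\ j|\lambda-\mathrm i|\le1}\frac1j\in[0,1].\tag{11}$$
To see this, put $\zeta=-\mathrm i\lambda$. For $j\le1/|1-\zeta|$, the errors $|\zeta^j-1|/j\le|1-\zeta|$ sum to at most $1$. By Abel summation and $|1+\zeta|\ge1$, the sum of the remaining terms $\zeta^j/j$ has modulus at most $2$.

*Step 1: a gain of small excess cost.* Let $\bar K$ have $D=0$ and $c=v$. By (11) and conjugate symmetry, $|1+g|\ge(1-6/\sigma)^3$ on $\overline{\mathbb D}$. So $\bar K\in\mathcal S$ for large $L$, and its residual is $-v\psi^*/(1+g)$, where
$$\psi^*_t=\sum_{j>t}g_jv^\top e_{t-j}.$$
Since $\rho(A)<1$, the covariance of $(e_{-L},\dots,e_{-1})$ has norm $O(1)$. Hence $\|\psi^*\|^2=O(\sum jg_j^2)$, and $\mathcal E(\bar K)=O(1/\sigma)$.

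*Step 2: the window gain is small at low cost.* By controllability, the first $p+n$ coefficients of $T_p$ span the space of feasible windows. These coefficients of $G$ and $G^0$ agree, so by (4) the restriction of $D$ to that space has norm $O(\sqrt{\mathcal E})$. The window $z^*_t$ under $K^*$ decays geometrically in mean square, uniformly in $L$. Therefore
$$\|G^0\|_\infty+\sum_t(\mathbb E|Dz_t^*|^2)^{1/2}=O(\sqrt{\mathcal E}).\tag{12}$$
In particular, optimal gains have $G=G^0=0$ and hence $c=0$. Put $c_1=v^\top c$. For $\mathcal E\le1$, (7) gives
$$\|\det(I+G)-(1+c_1g)\|_\infty=O\big((1+|c|)\sqrt{\mathcal E}\big).\tag{13}$$

*Step 3: if $\mathcal E<2\mathcal E(\bar K)$ and $0\le c_1\le1$, then $|c|=O(1)$.* Let $\xi=Dz^*+G^0e$. Then $e=-\xi-c\psi$ and $\psi=\psi^*+gv^\top e$, so
$$\psi^*=(1+c_1g)\psi+gv^\top\xi .$$
By (10), (12) and the triangle inequality,
$$\|g\xi\|\le\Big(\sum g_j^2\Big)^{1/2}\sum_t(\mathbb E|Dz^*_t|^2)^{1/2}+26\|G^0\|_\infty\|e\|=O(1/\sigma).$$
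On the other hand, (4) applied to $\bar K$ gives $\|\psi^*\|^2\ge49w/\ell_L$. Thus $\|\psi\|$ is at least a constant times $\sigma^{-1/2}$ for large $L$. The claim follows from $|c|\,\|\psi\|\le\|e\|+\|\xi\|=O(\sigma^{-1/2})$.

*Step 4: a barrier.* Suppose a path in $\{\mathcal E<2\mathcal E(\bar K)\}$ joins an optimal gain to a gain with $c_1\ge2/3$. It has a subpath on which $c_1$ runs from $1/24$ to $2/3$ and stays between these values.

As $\lambda$ moves along the radius from $0$ to $-\mathrm i$, we have $1-bh=1+\mathrm i\omega$, with $\omega$ increasing from $0$ to $b$. There,
$$1+c_1g=(1-3c_1\omega^2)+\mathrm i\,c_1\omega(3-\omega^2).$$
Consider the rectangle formed by the subpath parameter and $\omega\in[1,b]$. The real part is at least $1/2$ on the side $c_1=1/24$, and at most $-1$ on the side $c_1=2/3$. The imaginary part is at least $1/12$ on the side $\omega=1$, and at most $-b(b^2-3)/24$ on the side $\omega=b$.

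By (13) and Step 3, $\det(I+G)$ has the same four signs for large $L$. By the Poincaré–Miranda theorem, it vanishes somewhere in the rectangle. This contradicts Lemma 2.

Hence the component of $\{\mathcal E<2\mathcal E(\bar K)\}$ containing $\bar K$ has no optimal gain. By Lemma 1(b), it contains a spurious minimum, whose excess cost is $O(1/\log L)$. ∎

**Remark 2.** If $m=1$, then $|c|=|c_1|$ and Step 3 is unnecessary. Step 4 then applies to $\{\mathcal E<\varepsilon_0\}$ for some $\varepsilon_0>0$ independent of $L$.

### 5.3 Global convergence with a discount schedule

State recovery does suffice if the objective may vary. The idea of following the optimum while the discount factor rises from zero is due to Chen and Agazzi (2021), who treat nonlinear state feedback. Lemma 2 gives a version for history features with one gradient step per discount value.

For $\gamma\in[0,1]$, let $J_\gamma$ be the cost with weight $\gamma^{2t}$ at time $t$. It is the cost of the system $(\gamma\mathcal A,\gamma\mathcal B,\mathcal C)$. Define $F_\gamma$ and $H_\gamma$ from $(\gamma A,\gamma B)$, put $K^*_\gamma=F_\gamma S$, and define $T_\gamma$ and $\phi^*_\gamma$ as before. The stabilizing Riccati solution is smooth in $\gamma$ by the implicit function theorem. So $K^*_\gamma$ has a Lipschitz constant $k_0>0$ in the Frobenius norm, and
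$$k_1=\max_\gamma\|H_\gamma\|\,\|\phi^*_\gamma\|^2,\qquad k_2=2\max_\gamma\|H_\gamma\|^{1/2}\|T_\gamma\|_\infty$$
are finite.

**Theorem 5.** Let $K^0$ be arbitrary and $0<\eta\le1/(64k_1)$. Run $K^{i+1}=K^i-\eta\nabla J_{\gamma_i}(K^i)$. Keep $\gamma_i=0$ for $i\le\lceil\frac2{\eta\mu}\log(1+k_2\|K^0\|_F)\rceil$, then raise it to $1$ in increments of at most $\eta\mu/(2k_0k_2)$, and keep it there. Then $K^i$ converges linearly to the optimal gain $K^0(I-\Pi)+K^*\Pi$.

*Proof.* Let $X=(K-K^*_\gamma)\Pi$, and suppose that $\|X\|_F\le1/k_2$ or $\gamma=0$. Since $T_0=0$, in both cases $\|H_\gamma^{1/2}X\|\,\|T_\gamma\|_\infty\le1/2$. Thus $\|G\|_\infty\le1/2$, $J_\gamma(K)$ is finite, and $\|\phi\|\le2\|\phi_\gamma^*\|$.

Now (3) gives $\|\nabla J_\gamma\|_F^2\le64k_1\mathcal E_\gamma$. The proof of Theorem 3 gives $\langle\nabla J_\gamma,X\rangle\ge\mathcal E_\gamma\ge\mu\|X\|_F^2$. Therefore
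$$\|X-\eta\nabla J_\gamma\|_F^2\le\|X\|_F^2-\eta\mathcal E_\gamma\le(1-\eta\mu)\|X\|_F^2 .$$
Since $K^*_0=0$, the initial phase ends with $\|X\|_F\le1/k_2$. Each later gradient step reduces this bound by $\eta\mu/(2k_2)$, and each increment of $\gamma$ adds at most that amount. So the bound persists, and $X$ contracts geometrically once $\gamma=1$. The component $K^i(I-\Pi)$ never changes. ∎

## 6. Examples

### 6.1 A second-order plant

Take $\varrho=1.005$ and
$$y_t=-\frac{1}{3\varrho}y_{t-1}-\frac1{21\varrho^2}y_{t-2}+u_{t-1}.$$
Both poles have modulus about $0.22$, and PG converges globally with the window $z_{t,2}$. This plant is the case $p=2$, $k=5$, $N=7$ of Theorem 2(b), since $7(\varrho^2-1)<1/8$. Appending $u_{t-5}$ therefore creates a spurious minimum for all $Q,R>0$. Appending $u_{t-3}$ or $u_{t-4}$ instead leaves $\mathcal S$ connected.

### 6.2 Failure from the zero gain

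For stable plants the natural initialization is $K^0=0$, as in the sample-based experiment of Zhao et al. (2022). This choice can also fail.

**Proposition 1.** Let $n=m=d=1$ and $0<A<1$. One scalar feature can be appended to $z_{t,p}$ so that, for all small $\eta$, the update (1) from $K^0=0$ has $\inf_i\mathcal E(K^i)>0$.

*Proof.* Here $A_F=AR/H\in(0,A)$. The function $M_0=H^{1/2}M=(1-A\lambda)/(1-A_F\lambda)$ has positive real part on $\overline{\mathbb D}$, and $\arg M_0(\mathrm i)=-\vartheta$ with $0<\vartheta<\pi/4$. Use the feature (6), (9) with $v=1$, choosing $b$ so that $3\arctan b<\pi+\vartheta$.

For the gain $\tau\bar K$ with $0\le\tau\le1$, we have $c=\tau$ and
$$1+G=f_\tau:=(1-\tau)M_0+\tau(1+g),\qquad -\Delta\phi^*=(1-\tau)\xi-\tau\psi^*,$$
where $\xi=H^{1/2}Fx_0/(1-A_F\lambda)$.

By (11), every limit of values of $f_\tau$ on the closed upper half disk, as $L\to\infty$, has the form
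$$(1-\tau)M_0(\lambda)+\tau(1-\mathrm ib\theta)^3,$$
where $0\le\theta\le1$, and $\theta=0$ unless $\lambda=\mathrm i$. If $\theta=0$, this has positive real part. If $\lambda=\mathrm i$, the two terms have arguments differing by less than $\pi$. So no such limit is zero. By symmetry, $|f_\tau|$ is bounded below on $\overline{\mathbb D}$, uniformly in $\tau$ and in large $L$.

The residual of $\tau K^*$ is $(1-\tau)\xi/f^0_\tau$, where $f^0_\tau=(1-\tau)M_0+\tau$. The residual of $\tau\bar K$ differs from it by
$$-\frac{\tau\psi^*}{f_\tau}-\frac{\tau(1-\tau)\,g\xi}{f_\tau f_\tau^0}.$$
Both $\|\psi^*\|$ and $\|g\xi\|$ tend to zero by (10). Hence $\mathcal E(\tau\bar K)-\mathcal E(\tau K^*)\to0$ in $C^1[0,1]$. Moreover,
$$\mathcal E(\tau K^*)=\Big\|\frac{\xi}{M_0+\tau/(1-\tau)}\Big\|^2$$
has negative derivative on $[0,1)$ and tends to zero as $\tau\to1$. It depends on $L$ only through the factor $\mathbb Ex_0^2$, which has a positive limit.

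We can thus fix $\tau_1\in(2/3,1)$ and a large $L$ such that $\mathcal E(\tau\bar K)$ has negative derivative on $[0,\tau_1]$ and $\mathcal E(\tau_1\bar K)<\varepsilon_0$. By Remark 2, the component $\mathcal U$ of $\{\mathcal E<\varepsilon_0\}$ containing $\tau_1\bar K$ has no optimal gain.

Now replace $\psi_t$ by $\Lambda\bar K\phi_t$, where $\Lambda>0$. This leaves the policy class unchanged: the new gain $[K_1\ \ \tau/\Lambda]$ is the old gain $[K_1\ \ 0]+\tau\bar K$. The update (1) becomes Euler's method, with step $\eta\Lambda^2$, for
$$\dot\tau=-\partial_\tau J,\qquad \dot K_1=-\Lambda^{-2}\partial_{K_1}J.$$
When $\Lambda^{-2}=0$, the solution from zero reaches $\tau_1\bar K$ in finite time. By continuous dependence, for a large fixed $\Lambda$ and all small $\eta$, some iterate lies in the open set $\mathcal U$. By Lemma 1(c) the iterates stay there, and by Lemma 1(b), $\min_{\mathcal U}\mathcal E>0$. ∎

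## 7. Conclusion

Recovering the state does not by itself make the PG method globally convergent. For every plant, one additional linear feature can create arbitrarily many and arbitrarily poor local minima. With a white-noise warm-up, state recovery does guarantee gradient dominance up to an excess cost of order $1/\log L$. This order is exact for every open-loop stable plant.

Our results assume noise-free dynamics and exact gradients, and Theorems 1 and 4 concern worst-case features. It remains open whether $\delta_L\log L$ converges for stable plants, how $\delta_L$ behaves for unstable ones, and how often random or learned summaries of the history create spurious minima.

## References

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*. arXiv:1906.01786.

Blondel, V. (1994). *Simultaneous Stabilization of Linear Systems*. Springer.

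Chen, C.X. and Agazzi, A. (2021). A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612.

Fallah, K., Toso, L.F. and Anderson, J. (2025). On the gradient domination of the LQG problem. arXiv:2507.09026.

Fatkhullin, I. and Polyak, B. (2021). Optimizing static linear feedback: gradient method. *SIAM Journal on Control and Optimization*, 59.

Fazel, M., Ge, R., Kakade, S. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *International Conference on Machine Learning*.

Feng, H. and Lavaei, J. (2020). Connectivity properties of the set of stabilizing static decentralized controllers. *SIAM Journal on Control and Optimization*, 58.

Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19.

Li, Z., Peng, X.B., Abbeel, P., Levine, S., Berseth, G. and Sreenath, K. (2024). Reinforcement learning for versatile, dynamic, and robust bipedal locomotion control. arXiv:2401.16889.

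Sadamoto, T. and Hirai, T. (2022). Policy gradient methods for designing dynamic output feedback controllers. arXiv:2210.09735.

Sadamoto, T. and Tanaka, T. (2025). Policy gradient method for LQG control via input-output-history representation: convergence to $O(\epsilon)$-stationary points. arXiv:2510.19141.

Zhao, F., Fu, X. and You, K. (2022). Globally convergent policy gradient methods for linear quadratic control of partially observed systems. arXiv:2211.04051.

Zheng, Y. and Tang, Y. (2026). No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.
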